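\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bm}{\mathbf{m}}
\DeclareMathOperator{\tr}{tr}

\title{Sunflowers in $L$-systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{$L$-system} is a family of $k$-sets in which the size of the intersection of any two distinct members belongs to $L$. Let $s=|L|$ and $\epsilon>0$. We prove that an $L$-system which contains no sunflower with $r$ petals has at most $(R+kr)^s$ members, where
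\[R=\min\{k^{C_\epsilon s^{\epsilon}},\ e^{C\log^3k}\}.\]
The ground set and the set $L$ are arbitrary, and $s$ may grow with $k$. For $r\ge3$ there are examples with at least $\max\{r-1,k/s\}^s$ members, while for $s\ge 2$ the upper bounds in the literature are exponential in $k$.

It follows that the Erd\H{o}s--Rado sunflower conjecture holds for families with at most $k/\log^3k$ intersection sizes, and that the Deza--Erd\H{o}s--Frankl bound for $L$-systems on $n$ points is valid for $n\ge 2kR$. The first term in $R$ comes from a Ramsey theorem for matrices: a positive semidefinite matrix of order at least $k^{C_\epsilon s^{1+\epsilon}}$ which has $s$ distinct entries, all integers of absolute value at most $k$, has a $k\times k$ principal submatrix that is constant off the diagonal.
\end{abstract}

\section{Introduction}

We write $[n]=\{1,\ldots,n\}$, and $\binom{[n]}{k}$ for the collection of $k$-subsets of $[n]$. Logarithms are natural unless a base is shown. Given $L\subset\{0,\ldots,k-1\}$, a finite family $\cF$ of $k$-sets is an \emph{$L$-system} if $|A\cap B|\in L$ whenever $A$ and $B$ are different members of $\cF$.

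\begin{definition}
A \emph{sunflower with $r$ petals} is a family of $r$ distinct sets, any two of which have the same intersection. This intersection is the \emph{core} of the sunflower.
\end{definition}

Deza, Erd\H{o}s and Frankl~\cite{DEF} proved that, for $n>2^kk^3$, every $L$-system $\cF\subset\binom{[n]}{k}$ satisfies
\begin{equation}\label{eqn:def}
|\cF|\le\prod_{\ell\in L}\frac{n-\ell}{k-\ell}.
\end{equation}
For $L=\{t,\ldots,k-1\}$ this is the Erd\H{o}s--Ko--Rado theorem, and Wilson~\cite{Wil} found its exact range by an eigenvalue argument which computes the Lov\'asz number of the associated generalized Johnson graph. Schrijver~\cite{Sch} asked whether the Lov\'asz number yields \eqref{eqn:def} for every $L$ when $n$ is large. Linz~\cite{Linz} determined its leading term and showed that it does not. This leaves the original approach to \eqref{eqn:def}, which covers $\cF$ by cores of sunflowers and leads to a question that does not involve $n$ at all. How large can an $L$-system be if it contains no large sunflower?

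Our first main result is that the answer is exponential in the number of intersection sizes, with a base that is at most quasi-polynomial in $k$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C>0$, and for each $\epsilon>0$ a constant $C_\epsilon>0$, such that the following holds. Let $k,r\ge2$ and $s\ge1$, and put
\begin{equation}\label{eqn:R}
R=\min\left\{k^{C_\epsilon s^\epsilon},\ e^{C\log^3k}\right\}.
\end{equation}
If $\cF$ is an $L$-system of $k$-sets with $|L|=s$, and $\cF$ contains no sunflower with $r$ petals, then
\[|\cF|\le(R+kr)^s.\]
\end{theorem}

The case $s=1$ is classical, and we use it in the proof.

\begin{theorem}[Deza~\cite{Deza}]\label{thm:deza}
A family of more than $k^2-k+1$ sets of size $k$ whose pairwise intersections all have the same size is a sunflower.
\end{theorem}

Heged\H{u}s~\cite{Heg} and Chizewer~\cite{Chi} extended Theorem~\ref{thm:deza} to several intersection sizes. Their bounds are exponential in $k$ as soon as $s\ge2$; Chizewer's is $(s+1)^k\max\{r-1,k^2-k+1\}^s$. The Ray-Chaudhuri--Wilson bound $\binom ns$~\cite{RCW} has the right exponent, but it depends on the size of the ground set. A related Ramsey problem, with $k$ and $L$ fixed, was studied by Janzer, Jin, Sudakov and Wu~\cite{JJSW}.

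Two standard product constructions show that Theorem~\ref{thm:main} is not far from the truth. Let $r\ge3$ and $s\le k$. The transversals of $s$ disjoint sets of size $r-1$ form a family of $(r-1)^s$ sets with no sunflower with $r$ petals. If $s\le k/2$, let $m=\lfloor k/s\rfloor+1$, take $s$ disjoint copies of the complete graph $K_m$, and form all unions of $s$ full stars, one from each copy. These $m^s$ sets of edges contain no sunflower with three petals. Both families have $s$ intersection sizes, and become $k$-uniform when common points are added. The maximum in Theorem~\ref{thm:main}, over all $L$ of size $s$, is therefore at least
\[\max\{r-1,k/s\}^s.\]
So the theorem determines the logarithm of this maximum to within a factor $O(\log^3k)$ for all $s$, and to within a factor $O_\epsilon(s^\epsilon)$ for $s\le\sqrt k$.

Erd\H{o}s and Rado~\cite{ER} conjectured that any family of $k$-sets with no sunflower with $r$ petals has at most $C(r)^k$ members. The work of Alweiss, Lovett, Wu and Zhang~\cite{ALWZ}, as refined in~\cite{BCW}, gives the bound $(Cr\log k)^k$, and Chizewer's bound confirms the conjecture when $s$ is bounded. Theorem~\ref{thm:main} allows $s$ to be nearly linear in $k$.

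\begin{corollary}\label{cor:er}
There is an absolute constant $C$ such that, for $k,r\ge2$, a family of $k$-sets with $s\le k/\log^3k$ intersection sizes and no sunflower with $r$ petals has at most $C^kr^s$ members.
\end{corollary}

It also gives the following range for \eqref{eqn:def}.

\begin{corollary}\label{cor:def}
Let $k\ge2$, let $L=\{\ell_1<\cdots<\ell_s\}\subset\{0,\ldots,k-1\}$, let $R$ be as in \eqref{eqn:R}, and suppose $n\ge2kR$. Then every $L$-system $\cF\subset\binom{[n]}k$ satisfies \eqref{eqn:def}. If the members of $\cF$ have fewer than $\ell_1$ common points, then
\[|\cF|\le2R\prod_{i=2}^s\frac{n-\ell_i}{k-\ell_i}.\]
\end{corollary}

The two terms in \eqref{eqn:R} have separate proofs. The first follows from our second main result, which is about arbitrary Gram matrices and makes no assumption on the rank.

\begin{theorem}\label{thm:matrix}
For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $k\ge2$ be an integer, and let $\Gamma$ be an $N\times N$ positive semidefinite matrix whose entries are integers of absolute value at most $k$ and take at most $s$ distinct values. If $N\ge k^{C_\epsilon s^{1+\epsilon}}$, then $\Gamma$ has a $k\times k$ principal submatrix whose off-diagonal entries are all equal.
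\end{theorem}

\begin{corollary}\label{cor:simplex}
For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $k,r\ge2$, and let $S$ be a set in a Euclidean space of any dimension whose nonzero squared distances take at most $s$ values, all in $[k]$. If $|S|\ge(kr)^{C_\epsilon s^{1+\epsilon}}$, then $S$ contains $r$ pairwise equidistant points.
\end{corollary}

The closest earlier result is due to Jin, Milojevi\'c, Tomon and Zhang~\cite{JMTZ}. They proved that a graph of average degree $d$ and least eigenvalue at least $-d^\gamma$ has a clique of size $d^{1-O(\gamma)}$, and deduced a polynomial bound for Chowla's cosine problem. With Tur\'an's theorem, their result gives Theorem~\ref{thm:matrix} for matrices whose off-diagonal entries are $0$ and $1$. We borrow from them the idea of comparing the leading eigenvalues of a matrix with those of its Hadamard powers, and of following this with a density increment on neighborhoods. With many entries, removing them one at a time would make the exponent far from linear in $s$. The main new point is to control the entries at all scales together, using a potential function whose total variation is $O(s\log k)$.

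We prove Theorem~\ref{thm:matrix} in Section 2. In Section 3 we obtain the second term in \eqref{eqn:R} by a shorter argument which is specific to set systems. In Section 4 we deduce Theorem~\ref{thm:main} and Corollary~\ref{cor:def}.

\section{Gram matrices with few distinct entries}

\subsection{Background on Hadamard powers}

All matrices are real and symmetric. We write $X^{\circ c}$ for the entrywise $c$th power of $X$, so that $X^{\circ0}$ is the all-ones matrix. Polynomials are applied to matrices entrywise. If $0\preceq P\preceq X$ and $P$ has rank at most $d$, then $0\preceq P^{\circ c}\preceq X^{\circ c}$ by the Schur product theorem, and $P^{\circ c}$ has rank at most $d^c$. Hence
\begin{equation}\label{eqn:compress}
\text{the sum of the $d^c$ largest eigenvalues of $X^{\circ c}$ is at least }\tr P^{\circ c}.
\end{equation}
This is the form in which we use the compression argument of~\cite{JMTZ}.

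Let $\omega$ be a probability measure on $[N]$. The symbols $\PP_\omega$ and $\EE_\omega$ refer to the entry $X_{uv}$ of a matrix at independent indices $u,v$ with law $\omega$. We write $\omega|_S$ for $\omega$ conditioned on $S$. An $N\times N$ matrix $X$ acts on $L^2(\omega)$ by $(Xf)(u)=\sum_vX_{uv}f(v)\omega(v)$, and \eqref{eqn:compress} holds for these operators too, with $\tr X=\sum_u\omega(u)X_{uu}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the operator, continued by zeros. Then $\sum_i\sigma_i^2=\EE_\omega X^{\circ2}$.

\begin{definition}
For $\gamma\ge0$, and with respect to the measure $\omega$, let
\[\|X\|_\gamma=\max_{d\ge1}\ d^{-\gamma}(\sigma_1+\cdots+\sigma_d).\]
\end{definition}

This is a maximum of multiples of Ky Fan norms, so it satisfies the triangle inequality. It is nonincreasing in $\gamma$, it is the trace norm when $\gamma=0$, and it equals $1$ on the all-ones matrix.

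\begin{lemma}\label{lem:norm}
Let $\gamma\ge0$, and let $c,d$ be positive integers.
\begin{enumerate}
\item[(a)] If $0<\delta<1/2$, then $\|X\|_{\gamma+\delta}\le\|X\|_\gamma^{1-2\delta}(\EE_\omega X^{\circ2})^\delta$.
\item[(b)] If $\gamma\le1/4$, then $\sum_{i>d}\sigma_i^2\le2d^{2\gamma-1}\|X\|_\gamma^2$ and $\EE_\omega X^{\circ2}\le3\|X\|_\gamma^2$.
\item[(c)] If $X\succeq0$, then $\|X\|_\gamma^c\le\|X^{\circ c}\|_\gamma$.
\item[(d)] If $X_{uv}=Y_{uv}+b_u+b_v$, where $|b_u|\le1/2$ on the support of $\omega$, then $\|X^{\circ c}\|_\gamma\le\sum_{a=0}^c\binom ca\|Y^{\circ a}\|_\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum $\sigma_1+\cdots+\sigma_d$ is at most $d^\gamma\|X\|_\gamma$ and at most $(d\,\EE_\omega X^{\circ2})^{1/2}$. A weighted geometric mean of these bounds gives (a). Part (b) follows from $\sigma_i\le i^{\gamma-1}\|X\|_\gamma$. For (c), let $P$ be the part of the spectral decomposition of $X$ belonging to the $d$ largest eigenvalues. Jensen's inequality gives $\tr P^{\circ c}\ge(\tr P)^c$, and we apply \eqref{eqn:compress}. For (d), multiplying each entry of a matrix by $b_u+b_v$ does not increase its norm, so the binomial theorem applies.
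\end{proof}

When a matrix has few distinct entries, its high Hadamard powers can be expressed through its low ones. We need a bound on the coefficients.

\begin{lemma}\label{lem:remainder}
Let $z_1,\ldots,z_p$ be real numbers of absolute value at most $w$, and let $\rho_c(z)$ be the remainder of $z^c$ on division by $\prod_i(z-z_i)$. The absolute value of each coefficient of $\rho_c$ is at most the corresponding coefficient of
\[\sum_{i=0}^{\min\{c,p-1\}}\binom ciw^{c-i}(z+w)^i,\]
and hence at most that of $(z+2w)^c$.
\end{lemma}

\begin{proof}
Newton's interpolation formula gives $\rho_c(z)=\sum_{i}h_{c-i}(z_1,\ldots,z_{i+1})\prod_{t\le i}(z-z_t)$, with the same range of $i$. Here $h_{c-i}$ is the complete homogeneous symmetric polynomial, which has $\binom ci$ monomials.
\end{proof}

\subsection{Analyzing an extremal measure}

The mean entry of a Gram matrix is the squared length of the barycenter of the vectors. We choose a measure that best balances a large mean entry against small atoms, and show that it makes almost all entries equal. If it did not, some entry at a distance $x$ from the mean would be too frequent. Three lemmas will convert this into a way of raising the mean by a constant multiple of $x$ at a small cost, against the choice of the measure.

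\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
We may assume that the set $\Lambda$ of entries of $\Gamma$ has exactly $s$ elements. Put
\[q=\lceil8/\epsilon\rceil,\qquad\delta=\min\{\delta_0,s^{-1/q}\},\qquad M=\delta^{-4},\]
where $\delta_0>0$ is sufficiently small in terms of $q$ alone. We use $s\le\delta^{-q}$ and the smallness of $\delta_0$ without comment. The constants $C_1,C_2$ and all implied constants below are absolute.

Write $\Gamma_{uv}=\langle\bg_u,\bg_v\rangle$. For probability measures $\omega,\nu$ on $[N]$, let
\[\bm(\omega)=\sum_u\omega(u)\bg_u,\qquad U(\omega\mid\nu)=\log\max_{u:\,\omega(u)>0}\frac{\omega(u)}{\nu(u)}\in[0,\infty].\]
Then $0\le\|\bm(\omega)\|^2\le k$ and $U(\omega\mid\nu)\le U(\omega\mid\xi)+U(\xi\mid\nu)$. Define
\[\Phi(z)=\int_0^z\varphi(t)\,dt,\qquad
\varphi(t)=\sum_{\lambda\in\Lambda}\frac1{|t-\lambda|+\frac18}+\log k\sum_{\lambda<\lambda'}\frac{\lambda'-\lambda}{(|t-\lambda|+\lambda'-\lambda)^2},\]
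where the second sum is over the pairs of consecutive elements of $\Lambda$. The function $\Phi$ is increasing, and $\Phi(k)=O(s\log k)$.

Let $\upsilon$ be the uniform measure on $[N]$, and choose $\nu_0$ to maximize $M^2\Phi(\|\bm(\nu_0)\|^2)-U(\nu_0\mid\upsilon)$. Comparison with $\upsilon$ shows that each atom of $\nu_0$ is at most $e^{M^2\Phi(k)}/N$. Since $M^2\le\delta_0^{-8}s^\epsilon$, this is at most $k^{-3}$ when $C_\epsilon$ is large. It is enough to prove that
\begin{equation}\label{eqn:goal}
\PP_{\nu_0}(\Gamma\ne\lambda)\le k^{-3}\quad\text{for some }\lambda\in\Lambda.
\end{equation}
Indeed, $k$ independent samples from $\nu_0$ are then, with positive probability, distinct and such that every pair of them has the entry $\lambda$.

Put $\bm=\bm(\nu_0)$, $\mu=\|\bm\|^2$ and $b_u=\langle\bg_u-\bm,\bm\rangle$. For every $\omega$ we have the identity
\begin{equation}\label{eqn:mean}
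\|\bm(\omega)\|^2=\mu+\|\bm(\omega)-\bm\|^2+2\sum_u\omega(u)b_u,
\end{equation}
and, by the choice of $\nu_0$,
\begin{equation}\label{eqn:extremal}
M^2\big(\Phi(\|\bm(\omega)\|^2)-\Phi(\mu)\big)\le U(\omega\mid\nu_0).
\end{equation}
List $\Lambda$ as $\lambda_1,\ldots,\lambda_s$ in order of nondecreasing distance from $\mu$, and let $d_i=\max\{|\lambda_i-\mu|,\frac18\}$. For $u$ in the support of $\nu_0$, apply \eqref{eqn:extremal} to $(1+t)\nu_0$ minus a mass $t$ at $u$, and let $t\downarrow0$. This gives $-2M^2\varphi(\mu)b_u\le1$. As $\varphi(\mu)\ge1/(2d_1)$, we obtain
\begin{equation}\label{eqn:blower}
b_u\ge-d_1/M^2\quad\text{on the support of }\nu_0.
\end{equation}

Call an index $i\ge2$ a \emph{jump} if $d_i\ge4d_{i-1}$. For $y>0$, let $J(y)=|\{i:d_i\le y\}|$ and
\[\Psi(y)=\sum_{i:\,d_i\le2y}\log\frac{2y}{d_i}+\log k\cdot|\{i:i\text{ is a jump and }d_i\le y\}|.\]
Directly from the definition,
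\begin{equation}\label{eqn:growth}
\Psi(y')-\Psi(y)\ge J(2y)\log(y'/y)\qquad\text{for }y'\ge y.
\end{equation}
The function $\Phi$ was chosen to have the following property, whatever the value of $\mu$.

\begin{claim}\label{clm:potential}
If $y>0$ and $0<\beta\le1$, then $\Phi(\mu+\beta y)-\Phi(\mu)\ge\frac\beta{15}\big(\Psi(y)+J(2y)\big)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:potential}]
Suppose $d_i\le2y$, and put $t=2y/d_i$. The term of $\lambda_i$ in the first sum in $\varphi$ contributes at least
\[\int_0^{\beta y}\frac{dz}{2d_i+z}\ge\beta\log(1+t/4)\ge\frac\beta8(1+\log t),\]
because $(1+t/4)^8\ge(1+t)^2\ge4t$.

Now let $i$ be a jump with $d_i\le y$. The numbers $\lambda_1,\ldots,\lambda_{i-1}$ form a block of consecutive elements of $\Lambda$, and $\lambda_i$ is adjacent to one end of this block. This gives a consecutive pair, and different jumps give different pairs. Both members of the pair are within $d_i$ of $\mu$, and their difference is between $\frac34d_i$ and $\frac54d_i$. Their term in the second sum is thus at least $1/(15d_i)$ between $\mu$ and $\mu+\beta d_i$, and it contributes at least $\frac\beta{15}\log k$.
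\end{proof}

We make a second extremal choice. Among all indices $i$ and all measures $\omega$ supported within the support of $\nu_0$, let $(i^*,\nu_1)$ maximize
\begin{equation}\label{eqn:second}
\PP_\omega(\Gamma=\lambda_i)\exp\big(M\Psi(d_i)-\tfrac1{10}U(\omega\mid\nu_0)\big).
\end{equation}
Put
\[x=d_{i^*},\qquad\pi=\PP_{\nu_1}(\Gamma=\lambda_{i^*}),\qquad j=J(2x),\qquad D_i=\Psi(d_i)-\Psi(x).\]
Suppose first that $|\lambda_{i^*}-\mu|<\frac18$. The entries are integers, so $i^*=1$ and, if $s\ge2$, the index $2$ is a jump. For $i\ge2$, comparison with $(i,\nu_0)$ gives $\PP_{\nu_0}(\Gamma=\lambda_i)\le e^{-MD_i}\le k^{-M}$. This proves \eqref{eqn:goal}.

From now on we assume that $|\lambda_{i^*}-\mu|=x$, and derive a contradiction. The maximum of \eqref{eqn:second} is at least $1/s$, and $\Psi(x)\ge\log2$. Therefore
\[\log(1/\pi)+\tfrac1{10}U(\nu_1\mid\nu_0)\le M\Psi(x)+\log s\le2M\Psi(x).\]
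We will find $\beta\in(0,1/2]$ depending only on $q$, and a measure $\omega$, such that
\begin{equation}\label{eqn:shift}
U(\omega\mid\nu_1)\le\log(4/\pi)+Mj\qquad\text{and}\qquad\|\bm(\omega)\|^2\ge\mu+\beta x.
\end{equation}
Then $U(\omega\mid\nu_0)\le20M(\Psi(x)+j)$. By \eqref{eqn:extremal} and Claim~\ref{clm:potential}, this forces $M\le300/\beta$, which is false for small $\delta_0$.

Let $S=\{u:b_u>x/4\}$. If $\nu_1(S)\ge\pi/4$, then $\nu_1|_S$ satisfies \eqref{eqn:shift}, by \eqref{eqn:mean}. Otherwise let $\nu$ be $\nu_1$ conditioned on the complement of $S$. Then $U(\nu\mid\nu_1)\le\log2$ and $\PP_\nu(\Gamma=\lambda_{i^*})\ge\pi/2$. By \eqref{eqn:blower}, we have $|b_u|\le x/4$ on the support of $\nu$. The maximality in \eqref{eqn:second} shows that, for all $i$ and $\omega$,
\begin{equation}\label{eqn:tail}
\PP_\omega(\Gamma=\lambda_i)\le2\pi\exp\big(-MD_i+\tfrac1{10}U(\omega\mid\nu)\big).
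\end{equation}
Call $\omega$ \emph{admissible} if $U(\omega\mid\nu)\le Mj$. If $d_i\ge2x$, then $D_i\ge j\log2$ by \eqref{eqn:growth}, so
\begin{equation}\label{eqn:admtail}
\PP_\omega(\Gamma=\lambda_i)\le e^{-MD_i/2}\qquad\text{if $\omega$ is admissible and }d_i\ge2x.
\end{equation}
We work with the two matrices
\[E_{uv}=\frac{\Gamma_{uv}-\mu}x,\qquad K_{uv}=\frac{\langle\bg_u-\bm,\bg_v-\bm\rangle}x=E_{uv}-\frac{b_u+b_v}x.\]
The matrix $E$ takes only the values $z_i=(\lambda_i-\mu)/x$, while $K$ is positive semidefinite. For admissible measures, Lemma~\ref{lem:norm}(d) lets us pass from either one to the other. The first of the three lemmas bounds their norms independently of $k$.

\begin{lemma}\label{lem:spectral}
Let $\gamma_*=(2q+1)\delta$. With respect to any admissible measure, $\|E^{\circ c}\|_{\gamma_*}$ and $\|K^{\circ c}\|_{\gamma_*}$ are at most $C_1^c$ for $0\le c\le j$.
\end{lemma}

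\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Fix an admissible $\omega$. Say that a real number $y\ge2$ is \emph{$\gamma$-good} if $\|E^{\circ c}\|_\gamma\le(144y)^c$ for $0\le c\le3J(xy)$. This property persists when $\gamma$ increases. Since $K_{uu}\le4k/x\le32k$, we have $\|K^{\circ c}\|_0\le(32k)^c$ for all $c$. So $k$ is $0$-good, by Lemma~\ref{lem:norm}(d).

\begin{claim}\label{clm:round}
Let $y$ be $\gamma$-good, let $2\le w\le y$, and put $p=J(xw)$. If $D_i\ge\delta^2p\log y$ for all $i>p$, then $w$ is $(\gamma+\delta)$-good.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:round}]
For $1\le c\le3p$, let $\rho_c$ be the remainder in Lemma~\ref{lem:remainder} for $z_1,\ldots,z_p$, and let $F_c=E^{\circ c}-\rho_c(E)$. As $y$ is $\gamma$-good,
\[\|F_c\|_\gamma\le(144y)^c+(144y+2w)^c\le y^{O(p)}.\]
The matrix $F_c$ vanishes where $E\in\{z_1,\ldots,z_p\}$. Where $E=z_i$ with $i>p$, we have $|z_i|=d_i/x>w$, and the entry of $F_c$ has absolute value at most $(4|z_i|)^{3p}$. By \eqref{eqn:growth}, $D_i\ge p\log(|z_i|/w)$, so this is at most $(4y)^{3p}e^{3D_i}$. Hence \eqref{eqn:admtail} gives
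\[\EE_\omega F_c^{\circ2}\le(4y)^{6p}\sum_{i>p}e^{-(M/2-6)D_i}\le y^{-p/(4\delta^2)}.\]
Write $\|\cdot\|$ for $\|\cdot\|_{\gamma+\delta}$. By Lemma~\ref{lem:norm}(a), $\|F_c\|\le y^{O(p)-p/(4\delta)}\le1$.

Let $T\ge1$ be the least number such that $\|E^{\circ a}\|\le(Tw)^a$ for $0\le a\le p$. Since $\deg\rho_c<p$, Lemma~\ref{lem:remainder} gives
\begin{equation}\label{eqn:reduce}
\|E^{\circ c}\|\le1+(3w)^cT^{\min\{c,p\}}\le(4w)^cT^{\min\{c,p\}}\qquad(1\le c\le3p).
\end{equation}
It follows that $\|K^{\circ c}\|\le(5w)^cT^p$ in this range. Each $a\in[p]$ has a multiple $c$ with $2p\le c\le3p$, and Lemma~\ref{lem:norm}(c) gives
\[\|K^{\circ a}\|\le\|K^{\circ c}\|^{a/c}\le(5w\sqrt T)^a.\]
Returning to $E$, we get $\|E^{\circ a}\|\le(6w\sqrt T)^a$ for $a\le p$. Thus $T\le6\sqrt T$, so $T\le36$, and the claim follows from \eqref{eqn:reduce}.
\end{proof}

We apply Claim~\ref{clm:round} in two ways.

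\emph{(i) If $y$ is $\gamma$-good, then some $w$ with $\log w\le\log2+\delta\log y$ is $(\gamma+\delta)$-good.} Put $t=2\delta^2\log y$ and $w_a=2e^{at}$. As $1\le J(xw_a)\le s$ for $a\ge0$, there is an integer $1\le a\le1+\log_2s$ with $J(xw_a)\le2J(xw_{a-1})$. We have $\log w_a\le\log2+\delta\log y$. If $w_a>y$, take $w=y$. Otherwise Claim~\ref{clm:round} applies to $w=w_a$, because for $d_i>xw_a$ we have, by \eqref{eqn:growth},
\[D_i\ge\Psi(xw_a)-\Psi(xw_{a-1})\ge tJ(xw_{a-1})\ge\delta^2J(xw_a)\log y.\]

\emph{(ii) If $y$ is $\gamma$-good and $\log y\le1+(\log k)/s$, then some $w$ with $\log w\le2s+1$ is $(\gamma+\delta)$-good.} We may assume $\log y>2s+1$, in which case $\log y\le2(\log k)/s$. Let $i_0$ be the first jump with $d_{i_0}>2x$, or $s+1$ if there is none. Put $w=\max\{2,d_{i_0-1}/x\}$. Then $w\le2\cdot4^s\le e^{2s+1}<y$. If $d_i>xw$, then $i\ge i_0$, so $D_i\ge\log k\ge\frac12s\log y$. Claim~\ref{clm:round} applies.

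Starting from $y=k$, we apply (i) $q$ times and reach $\log y\le1+\delta^q\log k\le1+(\log k)/s$. We then apply (ii) once, and (i) another $q$ times. The result is a $\gamma_*$-good number $y$ with $\log y\le1+\delta^q(2s+1)\le4$. Since $J(xy)\ge j$, the lemma holds with $C_1=144e^4+1$.
\end{proof}

Note that $\gamma_*\le\sqrt\delta\le1/24$. The second lemma bounds $\pi$ from below, again independently of $k$. It uses the principle that a nonnegative matrix which is not much denser on any rectangle has few $4$-cycles; compare Kelley, Lovett and Meka~\cite{KLM}.

\begin{lemma}\label{lem:density}
We have $\pi/2\ge\exp(-j/\sqrt\delta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Let $f(z)$ be the product of $z-z_i$ over all $i$ with $d_i<(1-1/M)x$, and let $Y=f(E)$. The degree of $f$ is at most $j$, and $|z_{i^*}|=1$. So, with respect to $\nu$,
\begin{equation}\label{eqn:Y}
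\|Y\|_{\gamma_*}\le(C_1+1)^j\qquad\text{and}\qquad\EE_\nu Y^{\circ2}\ge\tfrac12\pi M^{-2j}.
\end{equation}
If $(1-1/M)x\le d_i\le x$, then no jump $i'$ has $d_i<d_{i'}\le x$. Hence $D_i\ge-2j/M$, and also $|f(z_i)|\le2^j$. If $d_i>x$, then $D_i\ge j\log(d_i/x)$ and $|f(z_i)|\le(2d_i/x)^j$. Put $W_{uv}=\max\{|Y_{uv}|,Y_{uv}^2\}$. Summing \eqref{eqn:tail} over $i$ gives, for every $\omega$,
\[\EE_\omega W\le\pi'e^{U(\omega\mid\nu)/10},\qquad\text{where }\pi'=2s(4e^2)^j\pi.\]
For sets $A,B$ of positive measure, take $\omega=\frac12(\nu|_A+\nu|_B)$. This yields
\[\sum_{u\in A,\,v\in B}W_{uv}\nu(u)\nu(v)\le2\pi'\big(\nu(A)\nu(B)\big)^{9/10}.\]
For a function $g\ge0$, Markov's inequality gives $\int_0^\infty\nu(g>t)^{9/10}\,dt\le9\|g\|_{L^{5/4}(\nu)}$. Decomposing two functions $g,h\ge0$ into level sets, we obtain
\begin{equation}\label{eqn:bilinear}
\sum_{u,v}g(u)|Y_{uv}|h(v)\nu(u)\nu(v)\le162\pi'\|g\|_{L^{5/4}(\nu)}\|h\|_{L^{5/4}(\nu)}.
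\end{equation}

Let $\sigma_i$ be the singular values of $Y$ on $L^2(\nu)$, and let $\psi(u)$ be the $L^{5/4}(\nu)$ norm of row $u$ of $Y$. Then $\|\psi\|_{L^{5/4}(\nu)}^{5/4}\le\EE_\nu W\le\pi'$. The sum $\sum_i\sigma_i^4$ is the mean of $Y_{u_1u_2}Y_{u_2u_3}Y_{u_3u_4}Y_{u_4u_1}$ over four independent indices. Apply \eqref{eqn:bilinear} first in $u_3,u_4$ and then in $u_1,u_2$ to get
\[\sum_i\sigma_i^4\le(162\pi')^2\|\psi\|_{L^{5/4}(\nu)}^2\le162^2(\pi')^{18/5}.\]
Let $d=\lceil\pi^{-6/5}\rceil$. We bound the first $d$ terms of $\sum_i\sigma_i^2$ by the Cauchy--Schwarz inequality, and the others by Lemma~\ref{lem:norm}(b). By \eqref{eqn:Y},
\[\tfrac12\pi M^{-2j}\le162\sqrt d\,(\pi')^{9/5}+2d^{2\gamma_*-1}(C_1+1)^{2j}\le s^2e^{O(j)}\pi^{11/10}.\]
Thus $\log(2/\pi)=O(j\log M+\log s)$, which is at most $j/\sqrt\delta$.
\end{proof}

The third lemma makes the large entries of $K$ much more frequent, at the price of lowering the threshold for being large.

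\begin{lemma}\label{lem:descent}
Let $c\in[j]$, $I=c/\sqrt\delta$ and $0<\theta\le1/2$. Suppose that $U(\omega\mid\nu)+I+2\le Mj$ and $\PP_\omega(|K|\ge\theta)\ge e^{-I}$. Then there is a measure $\omega'$ with $U(\omega'\mid\omega)\le I+2$ such that
\[\EE_{\omega'}K^{\circ c}\ge\theta^{C_2c}\qquad\text{and}\qquad\PP_{\omega'}(|K|\ge\theta^{C_2})\ge\theta^{C_2c}.\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Put $\alpha=e^{-I}/4$, and choose a sign such that $\PP_\omega(\pm K\ge\theta)\ge2\alpha$. Let $B_u=\{v:\pm K_{uv}\ge\theta\}$ and $A=\{u:\omega(B_u)\ge\alpha\}$. Then $\omega(A)\ge\alpha$, so the measure $\xi=\frac12(\omega|_A+\omega)$ is admissible. Let $d=\lceil(12C_1^c/(\alpha\theta^c))^4\rceil$. On the support of $\xi$, write $K^{\circ c}=P+Q$, where $P$ is the part of the spectral decomposition in $L^2(\xi)$ belonging to the $d$ largest eigenvalues. Both $P$ and $Q$ are positive semidefinite. Lemmas~\ref{lem:spectral} and~\ref{lem:norm}(b) give
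\[\sum_u\xi(u)P_{uu}\le d^{\gamma_*}C_1^c,\qquad(\EE_\xi Q^{\circ2})^{1/2}\le\sqrt2\,d^{-1/4}C_1^c\le\alpha\theta^c/8.\]

Choose $u$ from $\omega|_A$ and then $v$ from $\omega|_{B_u}$. The law of $(u,v)$ has density at most $4/\alpha$ with respect to $\xi\times\xi$, so $\EE|Q_{uv}|\le\theta^c/2$. Since $|\EE K_{uv}^c|\ge\theta^c$, we have $|\EE P_{uv}|\ge\theta^c/2$. Write $P_{uv}=\langle\mathbf p_u,\mathbf p_v\rangle$. The Cauchy--Schwarz inequality and $Q\succeq0$ give
\[\frac{\theta^{2c}}4\le\EE\|\mathbf p_u\|^2\cdot\EE\big\|\EE(\mathbf p_v\mid u)\big\|^2\le2d^{\gamma_*}C_1^c\cdot\max_{u\in A}\EE_{\omega|_{B_u}}K^{\circ c}.\]
Let $\omega'=\omega|_{B_u}$ attain the maximum. Then $U(\omega'\mid\omega)\le\log(1/\alpha)\le I+2$. As $\gamma_*I\le c$, we have $d^{\gamma_*}\le\theta^{-O(c)}$, and so $\EE_{\omega'}K^{\circ c}\ge\theta^{O(c)}$.

The measure $\omega'$ is admissible, so $\EE_{\omega'}K^{\circ2c}\le3C_1^{2c}$ by Lemmas~\ref{lem:spectral} and~\ref{lem:norm}(b). The Paley--Zygmund inequality for $|K_{uv}|^c$ now gives the second conclusion, if $C_2\ge1$ is large enough.
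\end{proof}

We can now finish the proof of Theorem~\ref{thm:matrix}. Put $c_t=\lceil\delta^{t/4}j\rceil$ and $\theta_t=2^{-C_2^t}$. We construct measures $\omega_0,\ldots,\omega_{4q}$ with
\[U(\omega_t\mid\nu)\le t(j/\sqrt\delta+2),\qquad\PP_{\omega_t}(|K|\ge\theta_t)\ge\exp(-c_t/\sqrt\delta).\]
On the support of $\nu$, we have $|K_{uv}|\ge1/2$ whenever $\Gamma_{uv}=\lambda_{i^*}$. So Lemma~\ref{lem:density} allows us to take $\omega_0=\nu$. Since $(4q+1)(j/\sqrt\delta+2)\le Mj$, Lemma~\ref{lem:descent} applies to $\omega_t$, with $c=c_t$ and $\theta=\theta_t$, for every $t\le4q$. For $t<4q$ it provides $\omega_{t+1}$, because $c_t\le2\delta^{-1/4}c_{t+1}$ and $\log(1/\theta_{t+1})\le C_2^{4q}\le\frac12\delta^{-1/4}$.

Finally, $c_{4q}=1$. The last application of Lemma~\ref{lem:descent} therefore gives an admissible measure $\omega$ with
\[\|\bm(\omega)-\bm\|^2=x\,\EE_\omega K\ge\theta_{4q+1}x.\]
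By \eqref{eqn:mean} and \eqref{eqn:blower}, $\|\bm(\omega)\|^2\ge\mu+(\theta_{4q+1}-2/M^2)x$. Hence \eqref{eqn:shift} holds with $\beta=\theta_{4q+1}/2$, which depends only on $q$. This is the required contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simplex}]
We may assume that $S$ is finite and contains the origin. At least $(|S|-1)/s$ of its points lie on one sphere about the origin. Twice their Gram matrix has at most $s+1$ distinct entries, all integers of absolute value at most $2k$. Apply Theorem~\ref{thm:matrix} with $kr$ in place of $k$.
\end{proof}

\section{Set systems with many intersection sizes}

The factor $s^\epsilon$ in Theorem~\ref{thm:matrix} is wasteful when $s$ is a power of $k$. For set systems it can be replaced by $\log^2k$.

\begin{proposition}\label{prop:log}
Let $k\ge2$ and $|L|=s$. An $L$-system of $k$-sets which contains no sunflower with $k+1$ petals has at most $\exp(O(s\log^3k))$ members.
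\end{proposition}

We first treat families whose members meet a small set $H$ in noticeably more points than they share with one another. If the members were contained in $H$, the Ray-Chaudhuri--Wilson bound would apply. The lemma shows that the points outside $H$ cost only a factor $O(\log k)$ in the exponent.

\begin{lemma}\label{lem:net}
Let $k\ge2$, $j\in[k]$ and $0\le a<h\le k$ be integers, and put $\kappa=h-a$. Let $H$ be a set with $|H|\le k^2$, and let $\cN$ be a family of $k$-sets with $|A\cap H|=h$ for all $A\in\cN$. Suppose that $\cN$ has at most $j$ intersection sizes, each at least $a$ and at most $h-\kappa/8$. Then $|\cN|\le\exp(O(j\log^2k))$.
\end{lemma}

\begin{proof}
We may assume $|\cN|>k$. Choose distinct $A_1,\ldots,A_k\in\cN$, and let $\mathbf u$ be the average of their characteristic vectors. Their pairwise intersections have size at most $h-1$, so $\|\mathbf u\|^2\le h$. On the other members $A$, the inner product $\langle\mathbf u,\mathbf 1_A\rangle$ takes at most $k^2$ values. Keep $N\ge(|\cN|-k)/k^2$ of them on which it has the same value $t$. Then $t\ge a$, and we can define
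\[\mathbf w_A=\frac1{\sqrt{2\kappa}}\left(\mathbf 1_A-\mathbf u,\ \sqrt{h-\|\mathbf u\|^2+2(t-a)}\right).\]
The Gram matrix $X$ of these $N$ vectors has entries $(|A\cap B|+h-2a)/(2\kappa)$. Its diagonal entries have a common value $\tau\le k$, and its other entries take at most $j$ values between $1/2$ and $15/16$.

Let $P$ be the Gram matrix of the projections of the $\mathbf w_A$ to the last coordinate and the coordinates in $H\cup A_1\cup\cdots\cup A_k$. Then $0\preceq P\preceq X$, the rank of $P$ is at most $d=2k^2+1$, and each diagonal entry of $P$ is at least $\tau-(k-h)/(2\kappa)=1$.

Since $j\le k$, there is a positive integer $c=O(j\log k)$ with $(15/16)^c(3ck)^j\le1/2$. Apply Lemma~\ref{lem:remainder} with $w=15/16$ and with $j$ nodes which include all off-diagonal entries of $X$. The remainder $\rho_c(z)=\sum_i\alpha_iz^i$ satisfies
\[\sum_i|\alpha_i|\tau^i\le(15/16)^c\sum_{i<j}(3ck)^i\le\frac12.\]
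Each $X^{\circ i}$ is positive semidefinite with ordinary trace $N\tau^i$, so $\rho_c(X)$ has trace norm at most $N/2$. The matrix $X^{\circ c}-\rho_c(X)$ is the identity matrix multiplied by a number of absolute value at most $2k^c$. Now \eqref{eqn:compress} gives
\[N\le\tr P^{\circ c}\le N/2+2k^cd^c.\]
Hence $N\le4(kd)^c$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $\cF\ne\emptyset$ be the $L$-system. We maintain a nonempty subfamily $\cG$, a set $H$ and an integer $h$ such that
\[|B\cap H|=h\text{ for all }B\in\cG,\qquad|H|\le kh.\]
Initially $\cG=\cF$, $H=\emptyset$ and $h=0$. We stop when $|\cG|=1$. Until then, let $a\in L$ be the smallest intersection size in $\cG$, and proceed as follows.

\emph{Case 1: $h\le a$.} Let $\cN\subset\cG$ be maximal subject to all its pairwise intersections having size $a$. By Theorem~\ref{thm:deza}, $|\cN|\le k^2$. For each $B\in\cG$ there is $A\in\cN$, possibly $B$ itself, with $|A\cap B|>a$. Keep at least a proportion $k^{-3}$ of $\cG$ on which $A$ and $|A\cap B|$ are constant. Replace $H$ by $A$ and $h$ by $|A\cap B|$.

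\emph{Case 2: $h>a$.} Put $\kappa=h-a$ and $j=|\{\ell\in L:a\le\ell<h\}|\ge1$. Let $\cN\subset\cG$ be maximal subject to all its pairwise intersections having size at most $h-\kappa/8$. For each $B\in\cG$ there is $A\in\cN$, possibly $B$ itself, with $|A\cap B|>h-\kappa/8$. By Lemma~\ref{lem:net}, we can keep a proportion $\exp(-O(j\log^2k))$ of $\cG$ on which $A$ and $t=|(A\cap B)\setminus H|$ are constant. There are two possibilities.
\begin{enumerate}
\item[(a)] If $t\ge\kappa/8$, replace $H$ by $H\cup A$ and $h$ by $h+t$.
\item[(b)] If $t<\kappa/8$, leave $H$ and $h$ unchanged. Each remaining set contains more than $h-\kappa/4$ of the $h$ points of $A\cap H$. So any two of them share more than $h-\kappa/2=a+\kappa/2$ points.
\end{enumerate}

Neither $a$ nor $h$ ever decreases, and each step other than the last increases one of them, so the process stops. Case 1 occurs at most once for each value of $a$, and hence at most $s$ times.

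Fix $\ell\in L$, and consider the steps at whose start $a\le\ell<h$. At such a step, the numbers $h-\ell$ and $\ell+1-a$ both lie between $1$ and $\kappa\le k$. A step of type (a) multiplies the first by at least $9/8$. A step of type (b) ends the process or at least halves the second. So there are $O(\log k)$ such steps. It follows that the sum of $j$ over all steps in Case 2 is $O(s\log k)$. As one set remains at the end, $|\cF|\le k^{3s}\exp(O(s\log^3k))$.
\end{proof}

\section{Kernels and the Deza--Erd\H{o}s--Frankl bound}

We first combine the results of the last two sections.

\begin{proposition}\label{prop:base}
The constants in \eqref{eqn:R} can be chosen so that the following holds for $k\ge2$ and $0\le t\le s$. A family of sets of size at most $k$, with at most $t$ intersection sizes and no sunflower with $k+1$ petals, has at most $R^t$ members.
\end{proposition}

\begin{proof}
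The case $t=0$ is trivial, so let $t\ge1$. Adding private points to each member, we may assume that the family is $k$-uniform. Proposition~\ref{prop:log} gives the bound $e^{Ct\log^3k}$. By Theorem~\ref{thm:deza}, there are no $k^2$ members whose pairwise intersections all have the same size. Apply Theorem~\ref{thm:matrix} to the matrix $(|A\cap B|)$, with $k^2$ in place of $k$ and $t+1$ in place of $s$. This gives the bound $k^{C_\epsilon ts^\epsilon}$, after enlarging $C_\epsilon$.
\end{proof}

The remaining arguments use a version of the base construction of Deza, Erd\H{o}s and Frankl~\cite{DEF}; see Kupavskii's survey~\cite{Kup}. Let $\cF$ be an $L$-system of $k$-sets with $L=\{\ell_1<\cdots<\ell_s\}$, and put $\ell_{s+1}=k$.

\begin{definition}
A set $X$ is a \emph{kernel} of $\cF$ if for every set $Z$ with $|Z|\le k$ there is $A\in\cF$ such that $X\subset A$ and $A\cap Z\subset X$.
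\end{definition}

Every member of $\cF$ is a kernel, and therefore contains a kernel that is minimal under inclusion.

\begin{lemma}\label{lem:kernel}
Any two kernels $X,X'$, possibly equal, satisfy $|X\cap X'|\in L\cup\{k\}$. For $1\le i\le s+1$, there are at most $R^{i-1}$ minimal kernels of size $\ell_i$.
\end{lemma}

\begin{proof}
Choose $A\in\cF$ with $X\subset A$ and $A\cap X'\subset X$. Then choose $A'\in\cF$ with $X'\subset A'$ and $A'\cap A\subset X'$. We have $A\cap A'=X\cap X'$, which proves the first statement.

Suppose that $k+1$ kernels form a sunflower with core $Y$. Any $Z$ with $|Z|\le k$ is disjoint from $X\setminus Y$ for one of these kernels $X$, and it follows that $Y$ is a kernel. So the minimal kernels of size $\ell_i$ contain no sunflower with $k+1$ petals. Their intersection sizes lie in $\{\ell_1,\ldots,\ell_{i-1}\}$, and Proposition~\ref{prop:base} applies.
\end{proof}

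\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $s$, noting that $R$ is nondecreasing in $s$ and that $|\cF|\le1$ when $L$ is empty. Let $X$ be a minimal kernel of size $\ell_i<k$. Among the sets $A\setminus X$ with $X\subset A\in\cF$, a maximal pairwise disjoint collection has fewer than $r$ members. Its union has at most $kr$ points, and each member of $\cF$ containing $X$ contains one of these points $y$. The members containing $X\cup\{y\}$ have intersection sizes in $\{\ell_{i+1},\ldots,\ell_s\}$, so there are at most $(R+kr)^{s-i}$ of them. By Lemma~\ref{lem:kernel},
\[|\cF|\le R^s+\sum_{i=1}^sR^{i-1}\cdot kr\cdot(R+kr)^{s-i}=(R+kr)^s.\qedhere\]
\end{proof}

Corollary~\ref{cor:er} follows, since $(R+kr)^s\le r^s\exp(O(s\log^3k))$.

\begin{proof}[Proof of Corollary~\ref{cor:def}]
Fix $R$. Proposition~\ref{prop:base}, and hence Lemma~\ref{lem:kernel}, holds with this same $R$ for families of smaller uniformity and with fewer intersection sizes. We can therefore use induction on the uniformity, the case $L=\emptyset$ being trivial. The hypothesis $n\ge2kR$ is preserved when the same number is subtracted from $n$ and from $k$. Put
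\[\Pi_i=\prod_{t=i}^s\frac{n-\ell_t}{k-\ell_t},\qquad\Pi_{s+1}=1,\]
so that $\Pi_i\ge2R\,\Pi_{i+1}$ for $i\le s$.

If $\ell_1=0$, then by induction each point lies in at most $\Pi_2$ members of $\cF$, and $|\cF|\le\frac nk\Pi_2=\Pi_1$. Suppose that $\ell_1\ge1$. By induction, each set of size $\ell_i$ lies in at most $\Pi_i$ members. This proves \eqref{eqn:def} if the members have $\ell_1$ common points. If they do not, then there is no kernel of size $\ell_1$, because by Lemma~\ref{lem:kernel} such a kernel would lie in every member. In this case
\[|\cF|\le\sum_{i=2}^{s+1}R^{i-1}\Pi_i\le2R\,\Pi_2\le\Pi_1.\qedhere\]
\end{proof}

We have not been able to decide whether Theorem~\ref{thm:main} holds with $R=k^C$ for an absolute constant $C$. By the constructions in the introduction, this would be best possible apart from the value of $C$. It would follow if Theorem~\ref{thm:matrix} were true with $\epsilon=0$.

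\end{document}
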